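\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\se}{\mathsf e}
\newcommand{\Lsc}{L_{\mathrm{sc}}}
\newcommand{\mk}[1]{\fbox{\footnotesize\textsf{#1}}\ }
\newcommand{\MkDef}{\mk{definition}}
\newcommand{\MkTool}{\mk{tool}}
\newcommand{\MkPr}{\mk{proved here}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{toolstmt}[theorem]{Tool}
\newenvironment{steps}{\begin{enumerate}[label=\textit{Step~\arabic*.},leftmargin=*,itemsep=1pt,topsep=2pt]}{\end{enumerate}}

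\title{When is the $1\times1$ case the worst case?\\ Exact stability of leverage scores under early stopping,\\ iterated ridge and averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

Ridge leverage is a stable substitute for feature dimensionality in models with superposition. Tajfar and Tajfar \cite{tajfar} found that its Lipschitz constant in the operator norm, taken over weight matrices of every shape, equals its Lipschitz constant on $1\times1$ matrices. Functions of matrices seldom behave this way. Ridge is only one way to regularise a leverage score, and we ask which of the others have the same property.

We prove the property for gradient flow stopped at any log-concave random time. This covers plain early stopping, averages over a time window, and iterated ridge with arbitrary parameters. We also prove it for gradient descent with any sequence of step sizes at most $1/R^2$, where $R$ bounds the norm of the weights. The result gives the exact operator Lipschitz constant of an infinite-dimensional class of functions. For the Gaussian it reads $\|e^{-A^2}-e^{-B^2}\|\le\sqrt{2/e}\,\|A-B\|$. Among log-concave stopping rules with a given mean, ridge is the most stable and a fixed time is the least stable.

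The property can fail. For the power filters, with derivative $(1+s)^{-1-p}$ and $p>-1/2$, it holds exactly when $p\ge0$. An average of ridge leverages over a parameter range of ratio $K$ can exceed its scalar constant by a factor $\frac2\pi\log\log K+O(1)$, and by no more. For ridge itself, the property holds for derivatives of every order.

\paragraph{Limitations.} We give sufficient conditions and a necessary condition, not a classification of all filters. All constants are worst-case constants, and we report no experiments.

\paragraph{Keywords:} superposition; leverage scores; early stopping; spectral regularisation; operator Lipschitz functions; log-concavity.

\section*{Executive summary}

\paragraph{Question.} To remove the discontinuity of the feature dimensionality of Elhage et al.\ \cite{elhage}, the paper \cite{tajfar} turns to the ridge leverage $\ell_i(W;\lambda)=W_i^\top(WW^\top+\lambda I)^{-1}W_i$. Its Theorem C4(b) gives the best Lipschitz constant, $3\sqrt3/(8\sqrt\lambda)$, which is the largest slope of $x^2/(x^2+\lambda)$. So interference between features never makes this score more sensitive than it can be for a lone feature. The score is the response of a ridge-trained linear probe to its own feature. If the probe is regularised in another way, or if the choice of $\lambda$ is averaged out, can interference make the score less stable?

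\paragraph{Sources.} For ridge leverage see \cite{elalaoui,cohen}, and for regularisation by spectral filters see \cite{engl}. The general theory is that of operator Lipschitz functions, surveyed by Aleksandrov and Peller \cite{ap16}. They describe equality of the operator and scalar constants as exceptional. Their examples on the line rest essentially on a positive definite derivative \cite[\S1.1, Corollary~1.1.2]{ap16}. That criterion does not apply to our functions, whose derivatives are odd. Their Fourier bound \cite[Theorem~1.1.1]{ap16} gives $2/\sqrt\pi\approx1.128$ for the Gaussian, where we obtain the exact value $\sqrt{2/e}\approx0.858$. The closest exact result we know is the ridge theorem of \cite{tajfar}. On the negative side, Kato \cite{kato} showed that $|x|$ is not operator Lipschitz, and Aleksandrov and Peller \cite{ap11} showed that its loss has doubly logarithmic order. Further credits follow the statements they concern.

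\paragraph{Main results.}
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item \emph{Exact constants} (Theorem~\ref{thm:main}). The matrix constant equals the scalar constant for every log-concave stopping time, for every schedule of short gradient steps, and for every ridge mixture $\phi$ with $1/\phi'$ convex.
\item \emph{The place of ridge} (Theorem~\ref{thm:range}). For a log-concave stopping time $T$ the constant lies between $\frac{3\sqrt3}8\sqrt{\Ex T}$ and $\sqrt{2/e}\sqrt{\Ex T}$. Only ridge attains the lower end.
\item \emph{Failure} (Theorems~\ref{thm:power} and \ref{thm:loglog}). The power filters have the exact threshold $p=0$. The worst loss from averaging ridge parameters over a range of ratio $K$ is $\frac2\pi\log\log K+O(1)$.
\item \emph{Higher derivatives} (Theorem~\ref{thm:higher}). For odd $k$, the best bound on the $k$-th derivative of ridge leverage is $k!\,\lambda^{-k/2}\cos^{k+2}\frac{\pi}{2k+4}$. The constant of \cite{tajfar} is the case $k=1$.
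\end{enumerate}

\paragraph{What was verified.} The proofs use the tools of Section~\ref{ssec:tools} and elementary analysis, and they use no result of \cite{tajfar}. They have not been independently reviewed. None relies on a computer.

\paragraph{What failed or is open.} We did not settle randomly stopped gradient descent in discrete time, or odd derivatives of order at least three for filters other than ridge. The largest admissible step size lies between $1/R^2$ and $4/(3R^2)$, and we do not determine it.

\section*{Roadmap}

Sections~\ref{sec:not} and \ref{sec:def} set up the scores. Section~\ref{sec:pre} proves two scalar inequalities, used for upper bounds, and computes the slopes of one family of matrices, used for lower bounds. Section~\ref{sec:T1} contains the positive results and Section~\ref{sec:T2} the negative ones. Section~\ref{sec:T3}, on higher derivatives, can be read on its own. Section~\ref{sec:open} compares each result with earlier work.

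\section{Notation and conventions}\label{sec:not}

The weight matrix $W\in\R^{d\times n}$ has columns $W_1,\dots,W_n$, one for each feature. Its Gram matrix is $G=W^\top W$. We write $\se_i$ for a standard basis vector, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\op$ for the operator norm. A dot denotes the derivative along $W+\eta E$ at $\eta=0$, so $\dot G=W^\top E+E^\top W$. The divided difference of a smooth function is
\begin{equation}\label{eq:dd}
\phi[s,s']=\int_0^1\phi'\big(\tau s+(1-\tau)s'\big)\dd\tau .
\end{equation}
It equals $(\phi(s)-\phi(s'))/(s-s')$ for $s\ne s'$. The imaginary unit is $\ii$, and logarithms are natural. The marker ``tool'' labels a standard fact that we quote without proof.

\section{Definitions}\label{sec:def}

\begin{definition}[D1: filtered leverage]\MkDef
A \emph{filter} is a smooth real function $\phi$ on a neighbourhood of $[0,\infty)$ with $\phi(0)=0$. Its \emph{leverage score} and its \emph{scalar profile} are
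\[
\ell_i^\phi(W)=\se_i^\top\phi(W^\top W)\se_i,\qquad f(x)=\phi(x^2).
\]
Ridge leverage is the case $\phi(s)=s/(s+\lambda)$.
\end{definition}

\begin{definition}[D2: the scalar property]\MkDef
For $R\in(0,\infty]$, let $L(\phi,R)\in[0,\infty]$ be the least constant such that
\[
|\ell_i^\phi(W)-\ell_i^\phi(W')|\le L(\phi,R)\,\|W-W'\|_\op
\]
for all $d,n,i$ and all $W,W'\in\R^{d\times n}$ of operator norm at most $R$. Let $\Lsc(\phi,R)=\sup_{|x|\le R}|f'(x)|$, which is the least constant for $d=n=1$. Thus $L\ge\Lsc$. The filter has the \emph{scalar property at radius $R$} if $L(\phi,R)=\Lsc(\phi,R)$. We omit $R$ when $R=\infty$.
\end{definition}

Multiplying $W$ and $W'$ on the right by an orthogonal matrix replaces $\se_i$ by an arbitrary unit vector. So $L(\phi,R)$ is also the least constant in
\begin{equation}\label{eq:matrix}
\|\phi(W^\top W)-\phi(W'^\top W')\|_\op\le L(\phi,R)\,\|W-W'\|_\op .
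\end{equation}

\begin{definition}[D3: three families of filters]\MkDef
\begin{itemize}[itemsep=1pt]
\item A random time $T>0$ is \emph{log-concave} if it is constant or has a log-concave density. Its \emph{stopping filter} is $\phi(s)=1-\Ex e^{-sT}$.
\item The \emph{descent filter} with steps $t_1,\dots,t_k>0$ is $\phi(s)=1-\prod_{j=1}^k(1-t_js)$.
\item A \emph{ridge mixture} is $\phi(s)=\int\frac{s}{s+\lambda}\dd\mu(\lambda)$. Here $\mu$ is a nonzero positive measure on $[\lambda_0,\infty)$ for some $\lambda_0>0$, and $\int\lambda^{-1}\dd\mu<\infty$.
\end{itemize}
\end{definition}

To see where these come from, train a probe $z\in\R^d$ for feature $i$ on the loss $\frac12\|W^\top z-\se_i\|^2$, starting from $z=0$. Gradient flow gives $W^\top z(t)=(I-e^{-tG})\se_i$. For a stopping filter, therefore, $\ell_i^\phi(W)=\Ex\langle W_i,z(T)\rangle$. Gradient descent gives the descent filter in the same way.

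An exponential time of rate $\lambda$ gives ridge. A sum of independent exponential times gives iterated ridge, $\phi(s)=1-\prod_j(1+s/\lambda_j)^{-1}$. A uniform time gives the average of the flow over a window. All these times are log-concave.

\section{Tools and preliminary facts}\label{sec:pre}

\subsection{Tools}\label{ssec:tools}

\begin{toolstmt}[Daleckii--Krein formula]\label{tool:dk}\MkTool
Let $G=\sum_ssP_s$ be the spectral decomposition of $G$. For a filter $\phi$, the derivative of $\phi(G)$ in the direction $\dot G$ is $\sum_{s,s'}\phi[s,s']P_s\dot GP_{s'}$, and it depends continuously on $G$ and $\dot G$ \cite[\S V.3]{bhatia}.
\end{toolstmt}

\begin{toolstmt}[log-concave densities]\label{tool:lc}\MkTool
A log-concave probability density on $\R$ is bounded and decays at least exponentially. The convolution of two such densities is log-concave.
\end{toolstmt}

\begin{toolstmt}[an integral, and Hilbert's inequality]\label{tool:hil}\MkTool
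For real $y$,
\[
\frac1{1+e^{-y}}=\frac12+\int_0^\infty\frac{\sin\xi y}{\sinh\pi\xi}\dd\xi .
\]
For every $N$, the $N\times N$ matrix with zero diagonal and off-diagonal entries $1/(\pi(j-k))$ has operator norm at most $1$.
\end{toolstmt}

\subsection{Preliminary facts P1 and P2}

\begin{lemma}[P1: comparison with a gamma law]\label{lem:P1}\MkPr
Let $X>0$ have mean $m$. Suppose that $X$ is constant, or has density $xh(x)$ with $h$ log-concave on $(0,\infty)$. Then
\[
\Ex e^{-\theta X}\le(1+m\theta/2)^{-2}\qquad\text{for all }\theta>-2/m .
\]
Credit: this is the classical crossing argument for convex order \cite{karlin}.
\end{lemma}
\begin{proof}
\begin{steps}
\item For constant $X$ the claim follows from $1+y\le e^y$. Otherwise put $q(x)=xh(x)$ and $g(x)=4m^{-2}xe^{-2x/m}$. The density $g$ has mean $m$ and Laplace transform $(1+m\theta/2)^{-2}$.
\item Since $q/g$ is log-concave, the set $\{q>g\}$ is an interval. If it has measure zero, then $q=g$ almost everywhere and we are done. Otherwise let $\alpha<\beta$ be its endpoints. If $\beta=\infty$, then $(x-\alpha)(q-g)$ is nonnegative almost everywhere and has integral $0$, so again $q=g$.
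\item If $\beta<\infty$, let $a(x)$ be the affine function that agrees with $e^{-\theta x}$ at $\alpha$ and $\beta$. By convexity, $(e^{-\theta x}-a(x))(q(x)-g(x))\le0$ for all $x>0$. This product is integrable because $q\le g$ beyond $\beta$. Since $\int a(q-g)=0$, integration gives the claim.\qedhere
\end{steps}
\end{proof}

\begin{lemma}[P2: an integral inequality]\label{lem:P2}\MkPr
If $p>0$, $y\ge0$ and $1+p(1-y)>0$, then
\[
\int_0^1(1-\tau+\tau y^2)^p\dd\tau\le\frac1{1+p(1-y)} .
\]
\end{lemma}
\begin{proof}
\begin{steps}
\item Equality holds for $y\in\{0,1\}$. Otherwise write $y=e^{-z}$. The integral equals $\frac{1-y^{2p+2}}{(p+1)(1-y^2)}$.
\item Expanding both sides shows that
\[
(p+1)(1-y^2)-(1-y^{2p+2})\big(1+p(1-y)\big)=2y^{p+2}\big[p\sinh((p+1)z)-(p+1)\sinh(pz)\big].
\]
\item The function $\sinh(x)/x$ increases on $(0,\infty)$. So the bracket has the sign of $z$, which is the sign of $1-y^2$. Divide the identity by $(p+1)(1-y^2)$ and use Step~1.\qedhere
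\end{steps}
\end{proof}

\subsection{A diagonal family and its slopes}

\begin{lemma}[slopes of the family]\label{lem:test}\MkPr
Let $x_1,\dots,x_N$ be real with $|x_j|\le R$, and let $B\in\R^{N\times N}$ have $\|B\|_\op\le1$. For every filter,
\begin{equation}\label{eq:test}
L(\phi,R)\ge\frac2N\sum_{j,k}x_j\,\phi[x_j^2,x_k^2]\,B_{jk}.
\end{equation}
In particular, if $|x|,|y|\le R$ and $x+y\ne0$, then
\begin{equation}\label{eq:two}
L(\phi,R)^2\ge\Big(\frac{f'(x)+f'(y)}2\Big)^2+\Big(\frac{f(x)-f(y)}{x+y}\Big)^2 .
\end{equation}
\end{lemma}
\begin{proof}
\begin{steps}
\item By continuity we may assume $|x_j|<R$. Choose an orthogonal $O$ with $O\se_1=N^{-1/2}(1,\dots,1)^\top$. Put $W=\diag(x_j)O$ and $E=BO$. Then $|\dot\ell_1^\phi|\le L(\phi,R)$.
\item By Tool~\ref{tool:dk}, $\dot\ell^\phi_1=\frac1N\sum_{j,k}\phi[x_j^2,x_k^2](x_jB_{jk}+x_kB_{kj})$. This is the right side of \eqref{eq:test}.
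\item Take $N=2$, $(x_1,x_2)=(x,y)$, $B_{11}=B_{22}=\cos\theta$ and $B_{12}=-B_{21}=\sin\theta$. The right side of \eqref{eq:test} becomes $\frac{f'(x)+f'(y)}2\cos\theta+\frac{f(x)-f(y)}{x+y}\sin\theta$. Maximise over $\theta$.\qedhere
\end{steps}
\end{proof}

\section{T1: where the scalar case is the worst case}\label{sec:T1}

It is standard to bound a matrix function by factorising its divided difference \cite[Chapters~II and III]{ap16}. To obtain an exact constant, the factorisation must lose nothing at the steepest point of $f$ and must be no worse anywhere else. The next lemma turns this into a comparison with the tangent line of $1/\phi'$ at that point.

\subsection{A tangent criterion}

\begin{lemma}[tangent criterion]\label{lem:crit}\MkPr
Let $R<\infty$, and let $\phi$ be a filter whose derivative is nonnegative and not identically zero on $[0,R^2]$. Let $c\in(0,R^2]$ maximise $\sqrt s\,\phi'(s)$ on this interval, and put $m=-\phi''(c)/\phi'(c)$. Then
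\begin{equation}\label{eq:tan}
1+m(s-c)\ge\frac{s+c}{2c}>0\qquad(0\le s\le R^2).
\end{equation}
Suppose further that there are a positive measure $\nu$ and real functions $u_\omega,v_\omega$ such that, for all $s,s'\in[0,R^2]$,
\begin{equation}\label{eq:fact}
\phi[s,s']=\int u_\omega(s)v_\omega(s')\dd\nu(\omega),\qquad
\max\Big(\int u_\omega(s)^2\dd\nu,\int v_\omega(s)^2\dd\nu\Big)\le\frac{\phi'(c)}{1+m(s-c)} .
\end{equation}
Then $L(\phi,R)=\Lsc(\phi,R)=2\sqrt c\,\phi'(c)$.
\end{lemma}
\begin{proof}
\begin{steps}
\item \emph{The tangent.} The logarithmic derivative of $\sqrt s\,\phi'(s)$ at $c$ is $\frac1{2c}-m$. If $c<R^2$, it vanishes, and the first inequality in \eqref{eq:tan} is an equality. If $c=R^2$, then $m\le\frac1{2c}$ and $s\le c$, which again gives \eqref{eq:tan}. Since $f'(x)=2x\phi'(x^2)$, we have $\Lsc(\phi,R)=2\sqrt c\,\phi'(c)$.
\item \emph{A weighted norm.} Let $\|W\|_\op\le R$ and put $\|a\|_c^2=\|Wa\|^2+c\|a\|^2$. By Cauchy--Schwarz in $\R^2$,
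\[
|a^\top\dot Gb|\le\|E\|_\op\big(\|Wa\|\,\|b\|+\|a\|\,\|Wb\|\big)\le c^{-1/2}\|E\|_\op\|a\|_c\|b\|_c .
\]
\item \emph{The two factors.} For a unit vector $a$, \eqref{eq:tan} and \eqref{eq:fact} give
\[
\int\|u_\omega(G)a\|_c^2\dd\nu=\sum_s\|P_sa\|^2(s+c)\int u_\omega(s)^2\dd\nu\le2c\,\phi'(c).
\]
The same bound holds for $v_\omega$.
\item \emph{The derivative.} By Tool~\ref{tool:dk} and \eqref{eq:fact}, $\dot\ell_i^\phi=\int(u_\omega(G)\se_i)^\top\dot G\,v_\omega(G)\se_i\dd\nu$. Step~2, Cauchy--Schwarz in $L^2(\nu)$ and Step~3 give $|\dot\ell_i^\phi|\le2\sqrt c\,\phi'(c)\|E\|_\op$.
\item \emph{Integration.} The ball $\|W\|_\op\le R$ is convex. Integrating Step~4 along the segment from $W$ to $W'$ gives $L(\phi,R)\le\Lsc(\phi,R)$.\qedhere
\end{steps}
\end{proof}

\subsection{Stopping times, step schedules and ridge mixtures}

\begin{theorem}[the scalar property]\label{thm:main}\MkPr
Let $R\in(0,\infty]$. Then $L(\phi,R)=\Lsc(\phi,R)$ in each of the following cases.
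\begin{enumerate}[label=(\alph*)]
\item $\phi$ is the stopping filter of a log-concave time.
\item $R<\infty$, and $\phi$ is a descent filter with $t_j\le1/R^2$ for all $j$.
\item $\phi$ is a ridge mixture, and $1/\phi'$ is convex on $[0,\infty)$.
\end{enumerate}
\end{theorem}

Both constants at $R=\infty$ are the suprema of their values at finite radii, so we may assume $R<\infty$. In each case we take $c,m$ from Lemma~\ref{lem:crit} and verify \eqref{eq:fact}.

\begin{proof}[Proof of (a)]
\begin{steps}
\item \emph{Reweighting the time.} Here $\phi'(s)=\Ex[Te^{-sT}]>0$. Let $X$ have the law of $T$ reweighted by $Te^{-cT}/\phi'(c)$. Then $X$ has mean $m$, it satisfies the hypothesis of Lemma~\ref{lem:P1}, and
\begin{equation}\label{eq:tilt}
\phi'(s)=\phi'(c)\,\Ex e^{-(s-c)X}.
\end{equation}
\item \emph{Factorisation.} By \eqref{eq:dd},
\[
\phi[s,s']=\phi'(c)\int_0^1\Ex\big[e^{-\tau(s-c)X}\cdot e^{-(1-\tau)(s'-c)X}\big]\dd\tau .
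\]
Let $\omega=(\tau,X)$ with $\tau$ uniform and independent of $X$, and let $\nu$ be $\phi'(c)$ times the law of $\omega$. Take the two exponentials as $u_\omega(s)$ and $v_\omega(s')$.
\item \emph{Norms.} By \eqref{eq:tan}, $1+m\tau(s-c)>0$ for all $\tau\in[0,1]$. Lemma~\ref{lem:P1} with $\theta=2\tau(s-c)$ gives
\[
\int u_\omega(s)^2\dd\nu\le\phi'(c)\int_0^1\frac{\dd\tau}{(1+m\tau(s-c))^2}=\frac{\phi'(c)}{1+m(s-c)} .
\]
The substitution $\tau\mapsto1-\tau$ gives the same bound for $v_\omega$.\qedhere
\end{steps}
\end{proof}

\begin{proof}[Proof of (b)]
\begin{steps}
\item \emph{The roots of $\phi'$.} The polynomial $1-\phi$ has the $k$ real roots $1/t_j\ge R^2$. By Rolle's theorem, $\phi'$ has $k-1$ real roots $b_1,\dots,b_{k-1}\ge R^2$, counted with multiplicity. Since $\phi'(0)>0$, we have $\phi'\ge0$ on $[0,R^2]$. Since $\phi'(c)>0$, every $b_l$ exceeds $c$. Put $m_l=1/(b_l-c)$ and $y_l(s)=1-m_l(s-c)$. Then $y_l\ge0$ on $[0,R^2]$, and
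\[
\phi'(s)=\phi'(c)\prod_ly_l(s),\qquad\sum_lm_l=m .
\]
\item \emph{Factorisation.} Each $y_l$ is affine. Expanding the product in \eqref{eq:dd} over the subsets $J$ of $\{1,\dots,k-1\}$ gives
\[
\phi[s,s']=\phi'(c)\int_0^1\sum_J\tau^{|J|}(1-\tau)^{k-1-|J|}\prod_{l\in J}y_l(s)\cdot\prod_{l\notin J}y_l(s')\dd\tau .
\]
Let $\omega=(\tau,J)$, take the two products as $u_\omega(s)$ and $v_\omega(s')$, and let $\nu$ carry the remaining factors. Summing over $J$ again,
\[
\int u_\omega(s)^2\dd\nu=\int v_\omega(s)^2\dd\nu=\phi'(c)\int_0^1\prod_l\big(1-\tau+\tau y_l(s)^2\big)\dd\tau .
\]
\item \emph{Norms.} If $k=1$, the product is empty and $m=0$, so \eqref{eq:fact} holds. Otherwise put $p_l=m/m_l$. Then $\sum_l1/p_l=1$, and $p_l(1-y_l(s))=m(s-c)$ for every $l$. H\"older's inequality and Lemma~\ref{lem:P2} bound the last integral by
\[
\prod_l\Big(\int_0^1\big(1-\tau+\tau y_l(s)^2\big)^{p_l}\dd\tau\Big)^{1/p_l}\le\frac1{1+m(s-c)} .\qedhere
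\]
\end{steps}
\end{proof}

\begin{proof}[Proof of (c)]
\begin{steps}
\item We have $\phi[s,s']=\int\frac{\lambda}{(s+\lambda)(s'+\lambda)}\dd\mu(\lambda)$. Take $\nu=\mu$ and $u_\lambda(s)=v_\lambda(s)=\sqrt\lambda/(s+\lambda)$. Then $\int u_\lambda(s)^2\dd\mu=\phi'(s)$.
\item A convex function lies above its tangents, so $1/\phi'(s)\ge(1+m(s-c))/\phi'(c)$. With \eqref{eq:tan}, this gives \eqref{eq:fact}.\qedhere
\end{steps}
\end{proof}

\subsection{Explicit constants}

Maximising $2\sqrt s\,\phi'(s)$ now gives the best constants for all shapes of $W$. The first two rows below follow from (a), with a constant time and a gamma time. The third follows from (b) at $R=t^{-1/2}$.

\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{@{}llll@{}}
\toprule
Method & $1-\phi(s)$ & $c$ & Best constant\\
\midrule
flow up to time $t$ & $e^{-ts}$ & $\frac1{2t}$ & $\sqrt{2t/e}$\\
$p$-fold ridge, $p\ge1$ & $(1+s/\lambda)^{-p}$ & $\frac\lambda{2p+1}$ & $\frac{2p}{\sqrt{(2p+1)\lambda}}\big(\frac{2p+1}{2p+2}\big)^{p+1}$\\
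$k\ge2$ steps of size $t$ & $(1-ts)^k$ & $\frac1{(2k-1)t}$ & $\frac{2k\sqrt t}{\sqrt{2k-1}}\big(\frac{2k-2}{2k-1}\big)^{k-1}$\\
\bottomrule
\end{tabular}
\end{center}

Part (c) covers the average of ridge leverage over a log-uniform $\lambda\in[a,b]$. In that case
\[
\phi'(s)=\frac{b-a}{\log(b/a)\,(s+a)(s+b)},
\]
so $1/\phi'$ is a convex quadratic. The best constant is $2\sqrt c\,\phi'(c)$, where $c>0$ solves $3c^2+(a+b)c=ab$.

\begin{corollary}[operator Lipschitz constants]\label{cor:ol}\MkPr
Let $T$ be log-concave and $g(x)=\Ex e^{-Tx^2}$. For all bounded self-adjoint operators $A,B$ on a Hilbert space,
\[
\|g(A)-g(B)\|_\op\le\|g'\|_\infty\|A-B\|_\op .
\]
In particular $\|e^{-A^2}-e^{-B^2}\|_\op\le\sqrt{2/e}\,\|A-B\|_\op$. The constants are best possible.
\end{corollary}
\begin{proof}
\begin{steps}
\item For real symmetric matrices this is \eqref{eq:matrix} with Theorem~\ref{thm:main}(a). A Hermitian matrix is a real symmetric operator on the underlying real space, so Hermitian matrices are covered too.
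\item As $P$ increases through the finite-rank orthogonal projections, $PAP\to A$ strongly with bounded norms. By polynomial approximation $g(PAP)\to g(A)$ strongly, and likewise for $B$. The inequality passes to this limit. Scalars show that the constant cannot be lowered.\qedhere
\end{steps}
\end{proof}

\subsection{The most stable stopping rule}

The mean time $\Ex T=\phi'(0)$ fixes how strongly the score responds to a weak isolated feature, since $f(x)\sim\Ex T\cdot x^2$ as $x\to0$. So it is natural to compare rules with the same mean.

\begin{theorem}[ridge is extremal]\label{thm:range}\MkPr
The stopping filter of a log-concave time $T$ satisfies
\[
\frac{3\sqrt3}8\sqrt{\Ex T}\le L(\phi)\le\sqrt{\frac2e}\,\sqrt{\Ex T}.
\]
Equality holds on the left exactly when $T$ is exponential, and on the right exactly when $T$ is constant.
\end{theorem}
\begin{proof}
\begin{steps}
\item By Theorem~\ref{thm:main}(a), $L(\phi)=\sup_s2\sqrt s\,\Ex[Te^{-sT}]$. Since $2\sqrt s\,Te^{-sT}\le\sqrt{2T/e}$, Jensen's inequality gives the upper bound. It is strict unless $T$ is constant, and a constant $T$ attains it.
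\item By Tool~\ref{tool:lc}, or directly for constant $T$, we have $\phi'(s)=O(s^{-2})$ as $s\to\infty$. So the supremum is attained at some $c>0$, where $m=1/(2c)$. By \eqref{eq:tilt} and Lemma~\ref{lem:P1},
\[
\phi'(s)\le\frac{16c^2\phi'(c)}{(s+3c)^2}\qquad(s\ge0).
\]
\item At $s=0$ this gives $\Ex T\le\frac{16}9\phi'(c)$. Integration over $(0,\infty)$ gives $1\le\frac{16}3c\,\phi'(c)$. Multiplying the two, $\Ex T\le\frac{256}{27}c\,\phi'(c)^2=\frac{64}{27}L(\phi)^2$.
\item Equality forces equality in Step~2 for all $s$. Then $\phi(s)=s/(s+3c)$, so $T$ is exponential. The converse is the row $p=1$ of the table.\qedhere
\end{steps}
\end{proof}

\section{T2: where interference costs stability}\label{sec:T2}

\subsection{A necessary condition and an exact threshold}

Theorem~\ref{thm:main}(c) assumes that $1/\phi'$ is convex everywhere. At the steepest point, the second-order form of this condition is necessary for every filter.

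\begin{theorem}[convexity at the steepest point]\label{thm:power}\MkPr
\begin{enumerate}[label=(\alph*)]
\item Let $\phi$ have the scalar property at radius $R$, and let $f'(\sqrt c)=\Lsc(\phi,R)>0$ with $0<c<R^2$. Then $(1/\phi')''(c)\ge0$.
\item For $p>-1/2$, let $\phi_p$ be the filter with $\phi_p'(s)=(1+s)^{-1-p}$. Then $L(\phi_p)=\Lsc(\phi_p)$ if and only if $p\ge0$.
\end{enumerate}
\end{theorem}
\begin{proof}
\begin{steps}
\item Put $w=1/\phi'$ and $x_0=\sqrt c$. Near $x_0$ we have $\log f'(x)=\log(2x)-\log w(x^2)$. The condition $f''(x_0)=0$ gives $w'(c)/w(c)=1/(2c)$. A second differentiation then gives
\[
\frac{f'''(x_0)}{f'(x_0)}=-\frac1c-4c\,\frac{w''(c)}{w(c)} .
\]
\item Apply \eqref{eq:two} with $x=x_0+\varepsilon$ and $y=x_0-\varepsilon$. Taylor expansion gives
\[
\frac{L(\phi,R)^2}{\Lsc(\phi,R)^2}\ge1+\varepsilon^2\Big(\frac{f'''(x_0)}{f'(x_0)}+\frac1c\Big)+o(\varepsilon^2)=1-4c\,\frac{w''(c)}{w(c)}\,\varepsilon^2+o(\varepsilon^2).
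\]
This proves (a).
\item For $\phi_p$ the steepest point is $c=1/(2p+1)$, and $w(s)=(1+s)^{1+p}$. If $-1/2<p<0$, then $w''<0$, so the scalar property fails by (a).
\item If $p\ge1$, then $p\phi_p$ is the stopping filter of a gamma time of shape $p$, and Theorem~\ref{thm:main}(a) applies. If $0\le p<1$, the substitution $\lambda-1=(1+s)y$ shows that $\int_1^\infty(\lambda-1)^{-p}(s+\lambda)^{-2}\dd\lambda$ is a positive multiple of $\phi_p'(s)$. So $\phi_p$ is a ridge mixture, with $\mu$ proportional to $(\lambda-1)^{-p}\lambda^{-1}\dd\lambda$. As $w$ is convex, Theorem~\ref{thm:main}(c) applies.\qedhere
\end{steps}
\end{proof}

\subsection{Two small counterexamples}

The first example shows that the step bound in Theorem~\ref{thm:main}(b) cannot be raised by a third. The second is a mixture of two exponential times, so log-concavity cannot be dropped from (a), nor convexity from (c). Its two parameters have ratio $100$, like the endpoints of the ridge range used in \cite{tajfar}.

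\begin{proposition}[failure in size $2\times2$]\label{prop:ex}\MkPr
The scalar property fails
(i) at radius $R$ for two gradient steps of size $4/(3R^2)$, and
(ii) at radius $\infty$ for $\phi(s)=\frac1{11}\frac s{s+1}+\frac{10}{11}\frac s{s+100}$.
\end{proposition}
\begin{proof}
\begin{steps}
\item For (i), rescale so that the step is $1$ and $R=2/\sqrt3$. Then $f(x)=2x^2-x^4$ and $\Lsc^2=64/27$. The slope $\Lsc$ is attained at $x=1/\sqrt3$ and at $y=-2/\sqrt3$, where $f$ equals $5/9$ and $8/9$. By \eqref{eq:two}, $L^2\ge64/27+1/3$.
\item For (ii), $11f'(x)=h(x)+h(x/10)$ with $h(x)=2x/(1+x^2)^2$. On $[0,\infty)$ we have $h(x)\le\min(2x,0.65)$, and $h$ decreases beyond $1/\sqrt3$. Cut $[0,\infty)$ at $0.8$, $1$, $1.5$ and $2.5$. On the five pieces $11f'$ is at most
\[
0.65+0.16,\quad0.60+0.20,\quad0.50+0.30,\quad0.29+0.50,\quad0.10+0.65 .
\]
Hence $11\Lsc\le0.81$.
\item At $x=5$ and $y=2/3$ we have $\frac{11}2(f'(x)+f'(y))>0.71$ and $11(f(x)-f(y))/(x+y)>0.46$. By \eqref{eq:two}, $11L>0.84$.\qedhere
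\end{steps}
\end{proof}

\subsection{The largest loss from averaging}

For $K>1$, let $\Delta(K)$ be the supremum of $L(\phi)/\Lsc(\phi)$ over ridge mixtures with $\mu$ supported in $[1,K]$. By scaling, every range of ratio $K$ gives the same number, and so does the restriction to probability measures $\mu$.

\begin{theorem}[price of averaging]\label{thm:loglog}\MkPr
For all $K>1$, $\Delta(K)\le\frac2\pi\log(1+\log K)+4$. As $K\to\infty$,
\[
\Delta(K)=\frac2\pi\log\log K+O(1).
\]
Credit: the use of the logistic kernel and of the Hilbert transform follows the treatment of $|x|$ in \cite[\S\S3, 4 and 6]{ap11}. The coefficient $2/\pi$ is familiar from triangular truncation \cite{mathias}. What we add is a bound for every mixture in terms of its own scalar constant, with matching coefficients.
\end{theorem}

\begin{proof}[Proof of the upper bound]
\begin{steps}
\item \emph{Reduction to one kernel.} Suppose that for $\lambda\in[1,K]$ and $s>0$,
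\begin{equation}\label{eq:rep}
\frac\lambda{\lambda+s}=\int\alpha_\omega(\lambda)\beta_\omega(s)\dd\nu(\omega),
\end{equation}
where $\alpha_\omega,\beta_\omega$ are complex functions of modulus at most $1$, and $\nu$ is a positive measure of mass $M$. We claim that $L(\phi)\le2M\Lsc(\phi)$. Differentiating the resolvent gives
\[
\dot\ell_i^\phi=2\int\se_i^\top(G+\lambda I)^{-1}W^\top E\,\lambda(G+\lambda I)^{-1}\se_i\dd\mu(\lambda).
\]
Replace $G$ by $G+\varepsilon I$ in the last factor and insert \eqref{eq:rep}. The integral becomes
\[
2\int\se_i^\top h_\omega(G)W^\top E\,\beta_\omega(G+\varepsilon I)\se_i\dd\nu(\omega),\qquad h_\omega(s)=\int\frac{\alpha_\omega(\lambda)}{s+\lambda}\dd\mu(\lambda).
\]
For $x>0$ we have $x|h_\omega(x^2)|\le f(x)/x\le\Lsc(\phi)$, so $\|h_\omega(G)W^\top\|_\op\le\Lsc(\phi)$. Letting $\varepsilon\downarrow0$ gives $|\dot\ell_i^\phi|\le2M\Lsc(\phi)\|E\|_\op$, which proves the claim.
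\item \emph{Logarithmic variables.} Put $\kappa=\log K$, $y=\log\lambda\in[0,\kappa]$ and $z=\log s$. By Tool~\ref{tool:hil},
\[
\frac\lambda{\lambda+s}=\frac12+\int_0^\infty\frac{\sin\xi(y-z)}{\sinh\pi\xi}\dd\xi .
\]
We split this into pieces of the form \eqref{eq:rep} and add their masses. The constant term has mass $1/2$.
\item \emph{High frequencies.} The function $\sin\xi(y-z)=\im(e^{\ii\xi y}e^{-\ii\xi z})$ is a sum of two products, each of mass $1/2$. So the range $\xi>1/\kappa$ has mass
\[
\int_{1/\kappa}^\infty\frac{\dd\xi}{\sinh\pi\xi}=\frac1\pi\log\coth\frac\pi{2\kappa}\le\frac1\pi\log(1+\kappa),
\]
where we used $\coth x\le1+1/x$.
\item \emph{Low frequencies.} For $\xi<1/\kappa$ write $\sin\xi(y-z)=\im\big((e^{\ii\xi y}-1)e^{-\ii\xi z}\big)-\sin\xi z$. The first term has mass at most $\xi\kappa$. Since $\sinh\pi\xi\ge\pi\xi$, it contributes at most $1/\pi$.

The second term gives $-\int_0^{1/\kappa}\frac{\sin\xi z}{\sinh\pi\xi}\dd\xi$, a function of $z$ alone that vanishes at $z=0$. For $z\ne0$, its parts over successive half-periods alternate in sign and do not increase in size. So its modulus is at most $\int_0^{\pi/|z|}\frac{\xi|z|}{\pi\xi}\dd\xi=1$, and it contributes mass $1$.
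\item \emph{Total.} Thus \eqref{eq:rep} holds with $M\le\frac1\pi\log(1+\kappa)+2$. Apply Step~1.\qedhere
\end{steps}
\end{proof}

\begin{proof}[Proof of the lower bound]
\begin{steps}
\item Take $\mathrm d\mu=\mathrm d\lambda/(\pi\sqrt\lambda)$ on $[1,K]$. The same density on all of $(0,\infty)$ would give the function $\sqrt s$. So for $x,y>0$,
\[
0\le\frac1{x+y}-\phi[x^2,y^2]=\int_{(0,1)\cup(K,\infty)}\frac{\sqrt\lambda\dd\lambda}{\pi(x^2+\lambda)(y^2+\lambda)}\le\frac1{x^2y^2}+\frac1{\sqrt K}.
\]
With $x=y$ this gives $\Lsc(\phi)\le1$.
\item For large $K$ put $N=\lfloor\frac14\log K\rfloor$ and $x_j=K^{1/8}e^j$ for $1\le j\le N$. These points lie in $[K^{1/8},K^{3/8}]$. By Step~1, $x_j\phi[x_j^2,x_k^2]$ differs from $x_j/(x_j+x_k)$ by at most $2K^{-1/8}$.
\item Use \eqref{eq:test} with the matrix of Tool~\ref{tool:hil}, and pair the terms $(j,k)$ and $(k,j)$:
\[
L(\phi)\ge\frac2\pi\sum_{l=1}^{N-1}\Big(1-\frac lN\Big)\frac{\tanh(l/2)}l-4NK^{-1/8}=\frac2\pi\log\log K-O(1).\qedhere
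\]
\end{steps}
\end{proof}

\section{T3: higher derivatives of ridge leverage}\label{sec:T3}

A certificate built on a Taylor expansion needs a bound on the next derivative. For ridge, the scalar case is the worst at every order. The proof follows a chain of complex vectors and records only the lengths of their real and imaginary parts, which reduces the problem to angles in a plane.

\begin{theorem}[all orders]\label{thm:higher}\MkPr
For all $k\ge1$, $\lambda>0$, $W,E\in\R^{d\times n}$ and $i$,
\[
\Big|\frac{\mathrm d^k}{\mathrm d\eta^k}\ell_i(W+\eta E;\lambda)\Big|\le C_k\,\frac{k!\,\|E\|_\op^k}{\lambda^{k/2}},\qquad
C_k=\begin{cases}1,&k\text{ even},\\[2pt]\cos^{k+2}\dfrac\pi{2k+4},&k\text{ odd}.\end{cases}
\]
For each $k$, equality occurs with $d=n=1$. Credit: the case $k=1$ is Theorem C4(b) of \cite{tajfar}, and the even case is the usual resolvent bound.
\end{theorem}
\begin{proof}
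\begin{steps}
\item \emph{A resolvent formula.} By scaling and translation, assume $\lambda=1$, $\|E\|_\op=1$ and $\eta=0$. Put
\[
H=\begin{pmatrix}0&W^\top\\W&0\end{pmatrix},\quad V=\begin{pmatrix}0&E^\top\\E&0\end{pmatrix},\quad a=\begin{pmatrix}\se_i\\0\end{pmatrix},\quad Q=(I+\ii H)^{-1}.
\]
Then $Q^\top=Q$, $\|Q\|_\op\le1$, $\|V\|_\op=1$ and $1-\ell_i=a^\top(I+H^2)^{-1}a=\re(a^\top Qa)$. The $k$-th derivative of $1-\ell_i$ is therefore $k!\re\big((-\ii)^ka^\top Q(VQ)^ka\big)$. Its modulus is at most $k!$, which settles even $k$.
\item \emph{The chain.} Let $k=2q-1$. Put $w_1=a$, $u_j=Qw_j$ and $w_{j+1}=Vu_j$. Since $Q$ and $V$ are symmetric, $a^\top Q(VQ)^ka=u_q^\top Vu_q$. Write
\[
(\|\re u_j\|,\|\im u_j\|)=\rho_j(\cos\theta_j,\sin\theta_j),\qquad\rho_j\ge0,\quad\theta_j\in[0,\pi/2],
\]
and put $\rho_0=1$, $\theta_0=0$. As $V$ is a real contraction, $\|\re w_j\|\le\rho_{j-1}\cos\theta_{j-1}$ and $\|\im w_j\|\le\rho_{j-1}\sin\theta_{j-1}$.
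\item \emph{One link.} From $w_j=(I+\ii H)u_j$ we get
\[
\rho_j^2=\re(u_j^*w_j)=\langle\re u_j,\re w_j\rangle+\langle\im u_j,\im w_j\rangle\le\rho_j\rho_{j-1}\cos(\theta_j-\theta_{j-1}).
\]
Hence $\rho_j\le\rho_{j-1}\cos(\theta_j-\theta_{j-1})$, also when $\rho_j=0$.
\item \emph{The whole chain.} The modulus of the derivative, divided by $k!$, is
\[
|\im(u_q^\top Vu_q)|=2|\langle\re u_q,V\im u_q\rangle|\le\rho_q^2\sin2\theta_q\le\cos\Big(\frac\pi2-2\theta_q\Big)\prod_{j=1}^q\cos^2(\theta_j-\theta_{j-1}).
\]
This is a product of $k+2$ cosines whose angles lie in $[-\pi/2,\pi/2]$ and add up to $\pi/2$. By the inequality of arithmetic and geometric means and the concavity of the cosine on this interval, it is at most $\cos^{k+2}\frac\pi{2k+4}$.
\item \emph{Equality.} Take $W=(\tan\theta)$ and $E=(1)$. Then $1-\ell_1=\re(1+\ii\tan\theta)^{-1}$, and the $k$-th derivative has modulus $k!\cos^{k+1}\theta\,\big|\re\big((-\ii)^ke^{-\ii(k+1)\theta}\big)\big|$. This equals $k!\,C_k$ at $\theta=0$ for even $k$, and at $\theta=\pi/(2k+4)$ for odd $k$.\qedhere
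\end{steps}
\end{proof}

\section{Contributions and open problems}\label{sec:open}

The table lists the results that are new to our knowledge, each with the nearest earlier statement.

\begin{center}\small
\begin{tabular}{@{}p{5.4cm}p{2.4cm}p{1.1cm}p{5.4cm}@{}}
\toprule
Contribution & Label & Status & Nearest earlier work\\
\midrule
Exact constants for log-concave stopping times, short step schedules and ridge mixtures with $1/\phi'$ convex & Thm~\ref{thm:main}, Cor.~\ref{cor:ol} & proved & The exponential time \cite{tajfar}; the Fourier bound and functions with positive definite derivative \cite{ap16}\\[3pt]
Ridge is the unique most stable log-concave rule of given mean & Thm~\ref{thm:range} & proved & The value of the ridge constant \cite{tajfar}\\[3pt]
A necessary condition, the threshold $p=0$ and two counterexamples & Thm~\ref{thm:power}, Prop.~\ref{prop:ex} & proved & Failure for $|x|$ \cite{kato}\\[3pt]
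The worst loss from averaging, up to an additive constant & Thm~\ref{thm:loglog} & proved & The order of the loss for $|x|$ \cite{ap11}\\[3pt]
Exact bounds at odd orders $k\ge3$ & Thm~\ref{thm:higher} & proved & Order $k=1$ \cite{tajfar}\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Limitations}

The filter stays fixed while $W$ is perturbed, so stopping times and step sizes that adapt to $W$ are outside our results. The results concern leverage scores only. The regularised dimensionality of \cite{tajfar} is not of the form D1, and its constant is shown there to grow with $R$.

\subsection{Open problems}

\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item \emph{Discrete stopping times.} Does $\phi(s)=1-\Ex(1-s/R^2)^N$ have the scalar property at radius $R$ whenever the number of steps $N$ has a log-concave mass function? This would cover averaged iterates of gradient descent.
\item \emph{The step threshold.} Find the supremum of the numbers $\gamma$ such that every schedule with $t_j\le\gamma/R^2$ has the scalar property at radius $R$. By Theorem~\ref{thm:main}(b) and Proposition~\ref{prop:ex}(i), it lies in $[1,4/3]$.
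\item \emph{Higher orders.} Is the scalar case the worst at every order for every log-concave stopping time?
\end{enumerate}

\end{document}
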